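# Three Dot Products Suffice: Uniform Approximation with Learnable Late Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction rankers encode a query and a document separately and compute relevance from dot products of the resulting tokens. Ji et al. (2024) proved that their learnable scorer, LITE, approximates every continuous scoring function in $\ell_2$ from a $2\times2$ matrix of dot products. Such a guarantee permits large errors on a small set of inputs, and we show that it already holds with one scalar per side. Our main result is a worst-case guarantee. LITE approximates every continuous scoring function *uniformly* from any similarity matrix with at least three entries, with a token dimension that depends on neither the target nor the accuracy. Thus the $2\times2$ matrix suffices, and so does one stored vector per document. The dimension is linear in the document length, which is optimal, with a factor $n^{O(n)}$ in the query size $n$. A single dot product fails in every fixed dimension. We also show that ColBERT of fixed embedding size is not universal even in $\ell_2$, which answers a question of Ji et al.

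## 1 Introduction

A neural ranker must decide how much a query and a document may interact. A cross-encoder reads them together, so nothing can be precomputed. A dual-encoder (DE) embeds them separately and takes one dot product. Late-interaction models lie in between: they produce $a$ query tokens and $b$ document tokens of dimension $p$, and reduce the $a\times b$ matrix $\mathbf S$ of dot products to a score. ColBERT (Khattab and Zaharia, 2020) uses the reduction $\sum_i\max_j S_{ij}$, whereas LITE (Ji et al., 2024) learns the reduction.

Ji et al. showed that LITE with $a=b=2$ is a universal approximator in $\ell_2$. Their proof cuts the input space into small cubes and writes the identity of each cube into $\mathbf S$. The error near the boundaries of the cubes is not controlled. A uniform error bound $\epsilon$ would say much more: for every query, any two documents whose true scores differ by more than $2\epsilon$ would be ordered correctly.

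There is a topological obstacle to such a bound. Suppose a query has $n$ real coordinates, a document has $m$, and $ab<n+m$. By the Borsuk–Ulam theorem, any continuous encoders give the same $\mathbf S$ to two opposite boundary points of the input cube. So $\mathbf S$ cannot identify the input everywhere, even roughly. We show that it can nevertheless determine the score everywhere.

**Contributions.** We prove that LITE is uniformly universal at a fixed token dimension whenever $ab\ge3$ (Theorem 3.1). With more query tokens, one document vector of dimension $O(m)$ suffices (Corollary 3.2). Conversely, uniform universality requires $ab\ge2$, $pa\ge n$ and $pb\ge m$ (Theorem 3.4). In the original $\ell_2$ setting, we reduce both embeddings to one scalar (Proposition 3.3) and show that ColBERT is not universal (Theorem 3.5).

| Result | Error | Size of $\mathbf S$ | Token dimension |
|---|---|---|---|
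| Ji et al. (2024) | $\ell_2$ | $2\times2$ | that of the input tokens |
| DE (Section 2.1) | uniform | $1\times1$ | depends on target and accuracy |
| Copying the input (Section 2.3) | uniform | $(n+m)\times1$ | $m+1$ |
| **Theorem 3.1** | **uniform** | $2\times2$, $3\times1$ or $1\times3$ | $4(8n+8)^{n+1}m$ |
| Corollary 3.2 | uniform | $3(n+1)\times1$ | $O(m)$ |
| Proposition 3.3 | $\ell_2$ | $1\times1$ | $1$ |

## 2 Background

A query is a matrix in $\mathbb R^{P\times L_1}$ and a document is a matrix in $\mathbb R^{P\times L_2}$. We identify them with vectors $x\in\mathbb R^n$ and $y\in\mathbb R^m$, where $n=PL_1$ and $m=PL_2$. Encoders of *shape* $(p;a,b)$ map $x$ to $\mathbf Q(x)\in\mathbb R^{p\times a}$ and $y$ to $\mathbf D(y)\in\mathbb R^{p\times b}$. The scorer sees only $\mathbf S=\mathbf Q(x)^\top\mathbf D(y)$.

### 2.1 Dual-encoders

One dot product approximates any continuous score if the dimension may grow with the target and the accuracy (Menon et al., 2022; Altabaa and Lafferty, 2024; Shevkunov et al., 2026). At a fixed dimension it does not (Ji et al., 2024; Killingback et al., 2025).

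### 2.2 Late-interaction scorers

Jayaram (2026), Jayaram et al. (2026) and Agarwal et al. (2026) show that ColBERT can be far more compact than a DE. These separations concern particular scoring functions, rather than universality.

Two other learned scorers are known to be highly expressive, but both see more than $\mathbf S$. Ding and Zhai (2025) represent finite score matrices as mixtures of a few dot products, with mixture weights that are arbitrary functions of the query–document pair. Killingback et al. (2025) apply a query-dependent network to the whole document vector.

### 2.3 Limitations of existing guarantees

Uniform approximation at a fixed dimension is easy when $\mathbf S$ is large. The document token $(y,1)$ and the query tokens $e_1,\dots,e_m,x_1e_{m+1},\dots,x_ne_{m+1}$ copy the input into $n+m$ dot products. The superposition theorems of Kolmogorov (1957) and Ostrand (1965) likewise use $2(n+m)+1$ features of the form $\alpha(x)+\beta(y)$. In both cases the features determine the input, so neither method can go below $n+m$ of them. We know of no earlier uniform guarantee with both a fixed dimension and a constant number of dot products.

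## 3 LITE scorers with few dot products

We use the two scorer classes of Ji et al. A *two-layer network* is a map $z\mapsto\mathbf a^\top\mathrm{ReLU}(\mathbf Wz+\mathbf b)$ of any width. The flattened class $\mathcal F_{\rm f}$ applies a two-layer network to $\mathsf{vec}(\mathbf S)$. The separable class $\mathcal F_{\rm s}$ consists of the maps
$$\mathbf S\mapsto f_2\big(f_1(\mathbf S_{1,:}),\dots,f_1(\mathbf S_{a,:})\big),$$
where $f_1$ and $f_2$ are two-layer networks.

As in Yun et al. (2020), a Transformer layer is $\mathbf Z\mapsto\mathsf A(\mathbf Z)+\mathsf{FF}(\mathsf A(\mathbf Z))$. Here $\mathsf{FF}$ is a token-wise ReLU network with one hidden layer, and
$$\mathsf A(\mathbf Z)=\mathbf Z+\sum_i\mathbf W^i_{\rm o}\mathbf W^i_{\rm v}\mathbf Z\,\mathsf{Softmax}\big((\mathbf W^i_{\rm k}\mathbf Z)^\top\mathbf W^i_{\rm q}\mathbf Z\big).$$
A *Transformer encoder* embeds each token linearly, adds a positional encoding, applies such layers, and pools. Our pooling only selects fixed entries of the output.

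### 3.1 Uniform approximation with LITE

Put $p^*(n,m):=4(8n+8)^{n+1}m$.

**Theorem 3.1 (Uniform approximation with LITE).** *Let $ab\ge3$ and $p\ge p^*(n,m)$. Let $s$ be continuous on a compact set $\Omega\subset\mathbb R^n\times\mathbb R^m$, let $\mathcal F\in\{\mathcal F_{\rm f},\mathcal F_{\rm s}\}$, and let $\epsilon>0$. Then there are two-layer Transformer encoders $T_1,T_2$ of shape $(p;a,b)$ and a scorer $f\in\mathcal F$ with*
$$\sup_{(x,y)\in\Omega}\big|f\big(T_1(x)^\top T_2(y)\big)-s(x,y)\big|\le\epsilon .$$

The proof is in Appendix A. It produces three dot products $F_0,F_1,F_2$ and a univariate function $g$ such that
$$s\approx g(F_1/F_0)+F_2/F_0 .$$
We cover the input space by small boxes. Away from the walls of the boxes, $F_1/F_0$ is the label of a box and $g$ looks up its score. Across a wall, this ratio sweeps through unrelated labels and the lookup is wrong.

The main idea is to let the exact position of each wall in query space encode the document cell of its box, and vice versa. Near a wall, one of the two inputs then reveals the approximate value of the other. The encoder of that input can compute the lookup error by itself and cancel it through $F_2/F_0$.

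More query tokens remove the dependence of the dimension on $n$.

**Corollary 3.2 (One short document vector).** *For every integer $r\ge1$, the conclusion of Theorem 3.1 holds with $a=3\lceil(n+1)/r\rceil$, $b=1$ and $p=p^*(2r,m)$. For $r=1$, this is one document vector of dimension $Cm$, where $C$ is an absolute constant.*

In $\ell_2$, the embeddings can be as small as possible.

**Proposition 3.3 (One scalar per side in $\ell_2$).** *Let $L_1,L_2\ge2$, and let $s,\Omega,\mathcal F,\epsilon$ be as above. There are Transformer encoders of width $P$ and shape $(1;1,1)$, and a scorer $f\in\mathcal F$, with $\int_\Omega\big(f(T_1(x)T_2(y))-s(x,y)\big)^2\le\epsilon$.*

Both statements are proved in Appendix B.

### 3.2 Non-universality of smaller models

In the next two theorems, $\Omega=[0,1]^n\times[0,1]^m$.

**Theorem 3.4 (Limits of uniform approximation).** *Suppose that $pa<n$, or $pb<m$, or $a=b=1$. Then there is a continuous $s:\Omega\to[-1,1]$ such that, for all continuous encoders of shape $(p;a,b)$ and every function $f$,*
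$$\sup_\Omega\big|f(\mathbf Q(x)^\top\mathbf D(y))-s(x,y)\big|\ge1 .$$

The zero scorer already achieves error $1$. In particular, the shape $(P;2,2)$ of Ji et al. is not uniformly universal once $L_2\ge3$. The wider tokens in Theorem 3.1 are therefore necessary, and their linear growth in $m$ is optimal. The storage in Corollary 3.2 with $r=1$ is optimal up to an absolute constant.

Ji et al. asked whether positional encodings make ColBERT universal. They do not, at any fixed embedding size.

**Theorem 3.5 (ColBERT is not universal).** *For every shape $(p;a,b)$ there is a continuous $s:\Omega\to[-1,1]$ such that all measurable encoders of that shape satisfy*
$$\int_\Omega\Big(\sum_i\max_jS_{ij}(x,y)-s(x,y)\Big)^2\ge\frac15 .$$

The proofs are in Appendices C and D.

## 4 Conclusion

A learned scorer on three dot products approximates every continuous scoring function on all inputs, at an embedding size fixed in advance. Neither a learned scorer on one dot product nor the ColBERT reduction on any number of them has this property.

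## Limitations

We do not settle the case $ab=2$. For a constant number of dot products, our upper bound on $p$ is $n^{O(n)}m$, while the lower bound is only of order $n+m$. The hidden widths of the ReLU networks depend on $s$ and $\epsilon$, as they do in Ji et al. We give no bound on numerical precision and make no claim about what training finds.

## A Proof of Theorem 3.1

We first prove a version for arbitrary continuous encoders. Throughout, $\|\cdot\|$ is the maximum norm, and
$$J:=n+1,\qquad\Lambda:=J^n(2Jm+1)\,2^{3J-1}.$$
Since $2Jm+1\le\frac52Jm$, we have $3\Lambda\le\frac{15}4(8J)^Jm\le p^*(n,m)$.

**Theorem A.1.** *Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be closed cubes, let $s$ be continuous on $\mathcal X\times\mathcal Y$, and let $\epsilon>0$. There are continuous maps $A_0,A_1,A_2:\mathcal X\to\mathbb R^\Lambda$, $B_0,B_1,B_2:\mathcal Y\to\mathbb R^\Lambda$ and $g:\mathbb R\to\mathbb R$ such that the functions*
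$$F_0=\langle A_0,B_0\rangle,\qquad F_i=\langle A_i,B_0\rangle+\langle A_0,B_i\rangle\quad(i=1,2)$$
*satisfy $F_0>0$ and $|g(F_1/F_0)+F_2/F_0-s|\le4\epsilon$ on $\mathcal X\times\mathcal Y$.*

The proof has three steps. We write $s=g(u)+v$ with $u$ and $v$ continuous. We then compute $(u,v)$, up to $\epsilon$, by a decision tree with at most $\Lambda$ leaves. Finally, we convert the tree into dot products.

Extend $s$ to $\mathbb R^n\times\mathbb R^m$ by projecting onto $\mathcal X\times\mathcal Y$. The extension is uniformly continuous. After translating and dilating the two variables, we may assume that $\mathcal X=[0,N]^n$ and $\mathcal Y=[0,N]^m$ for an integer $N$, and that
$$|s(x,y)-s(x',y')|\le\epsilon\quad\text{whenever }\|x-x'\|\le J\text{ and }\|y-y'\|\le2.\tag{1}$$

### A.1 A continuous label function

**Query cells.** We use shifted families of cubes, as Kolmogorov (1957) and Ostrand (1965) do. For $j=0,\dots,n$, let $c_j(x)$ be the point of $J\mathbb Z^n+j\mathbf 1$ with $x-c_j(x)\in[-J/2,J/2)^n$, and put $t_j(x):=\|x-c_j(x)\|$. The function $t_j$ is the distance to $J\mathbb Z^n+j\mathbf 1$, so it is continuous. The map $c_j$ is constant near every point where $t_j<J/2$.

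The inequality $|x_i-c_j(x)_i|>n/2$ says that $x_i$ is at distance less than $1/2$ from $J\mathbb Z+j+J/2$. For each coordinate $i$, this holds for at most one $j$. There are $n$ coordinates and $n+1$ values of $j$, so
$$\min_jt_j(x)\le n/2\quad\text{for every }x.\tag{2}$$
Let $\mathcal C$ be the finite set of all $c_j(x)$ with $x\in\mathcal X$ and $0\le j\le n$.

**Document cells.** Choose an affine function $\theta:\mathbb R^n\to\mathbb R$ that is injective on $\mathcal C$ and maps $\mathcal C$ into $(0,1)$. Each $c\in\mathcal C$ gets its own unit grid in document space, shifted by $\theta(c)$. Define
$$k_c(y):=\lfloor y-\theta(c)\mathbf 1\rfloor,\qquad w_c(y):=\min_{1\le l\le m}\operatorname{dist}(y_l-\theta(c),\mathbb Z).$$
Then $k_c(y)$ lies in $\mathcal K:=\{-1,\dots,N\}^m$, and $\|y-k_c(y)\|\le2$. The function $w_c$ is continuous, and $k_c$ is constant near every point where $w_c>0$.

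**Radii and labels.** Choose an injection $\rho:\mathcal K\to(n/2,J/2)$. Choose $\eta>0$ so small that, in each of the two sets
$$\{0,1\}\cup\theta(\mathcal C)\qquad\text{and}\qquad\{n/2\}\cup\rho(\mathcal K),$$
distinct elements are more than $2\eta$ apart.

Choose an injection $H:\mathcal C\times\mathcal K\to(0,\eta)$ of the form $H(c,k)=h(c)+h'(k)$. For example, give the $i$-th element of $\mathcal C$ and the $i'$-th element of $\mathcal K$ a small fixed multiple of $i+|\mathcal C|i'$.

Writing $c_j=c_j(x)$ and $k_j=k_{c_j}(y)$, define
$$M_j(x,y):=\min\big\{H(c_j,k_j),\ \rho(k_j)-t_j(x),\ w_{c_j}(y)\big\},\qquad u:=\max_{0\le j\le n}M_j .$$

**Lemma A.2.** *The function $u$ is continuous on $\mathcal X\times\mathcal Y$, and $0\le u<\eta$.*

*Proof.* We have $u<\eta$ because $H<\eta$. By (2), at each point some $M_j$ is nonnegative. Hence $u=\max_jM_j^+\ge0$, where $M_j^+=\max\{M_j,0\}$. It suffices to show that $M_j^+$ is continuous at each $(x,y)$.

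If $t_j(x)=J/2$, then $t_j>\max\rho$ near $x$, so $M_j^+$ vanishes near $(x,y)$. Otherwise $c_j$ equals a constant $c$ near $x$. If $w_c(y)>0$, then $k_j$ is also locally constant, and $M_j$ is locally a minimum of three continuous functions. If $w_c(y)=0$, continuity follows from the local bound $0\le M_j^+\le w_c$. ∎

Since $H$ is injective, there is a Lipschitz function $g:\mathbb R\to\mathbb R$ with
$$g(H(c,k))=s(c,k)\quad\text{for all }(c,k)\in\mathcal C\times\mathcal K .$$
Put $v:=s-g\circ u$. This function is continuous, and $s=g(u)+v$ exactly.

### A.2 Computing the label and its correction

A *comparison tree* is a finite binary decision tree on inputs $(x,y)$. Each internal node tests an inequality $\alpha(x)+\beta(y)>0$. Each leaf $\tau$ outputs a vector $\alpha_\tau(x)+\beta_\tau(y)\in\mathbb R^2$. All these functions may depend on the node and may be discontinuous.

We say that the *query side knows* a quantity at a node if, on the inputs reaching that node, the quantity is a function of $x$ alone. The *document side knows* it if it is a function of $y$ alone.

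**Lemma A.3.** *There is a comparison tree with at most $\Lambda$ leaves whose output on every $(x,y)\in\mathcal X\times\mathcal Y$ has the form $(u(x,y),\hat v)$ with $|\hat v-v(x,y)|\le\epsilon$.*

*Proof.* The tree has three stages.

*Stage 1: relative positions of the query cells.* We have
$$c_j(x)_i=j+J\left\lfloor\frac{\lfloor x_i+J/2\rfloor-j}{J}\right\rfloor .$$
So the tuple $(c_j-c_0)_{j}$ depends only on the residues of the integers $\lfloor x_i+J/2\rfloor$ modulo $J$. Tests involving only $x$ determine these residues, using at most $J^n$ branches. Because $\theta$ is affine, each $\kappa_j:=\theta(c_j)-\theta(c_0)$ is constant on each branch.

*Stage 2: the document cells.* Let $\{y_l\}$ denote the fractional part of $y_l$. Put $z:=\theta(c_0)$ and $\omega_{jl}:=\{y_l\}-\kappa_j$, so that
$$\{y_l\}-\theta(c_j)=\omega_{jl}-z .$$
The query side knows $z$, and the document side knows every $\omega_{jl}$. Compare $z$ with the $2Jm$ numbers $\omega_{jl}\pm\eta$ in increasing order, stopping at the first one that is at least $z$. This splits each branch into at most $2Jm+1$ branches. On each of them, the document side knows, for every $(j,l)$, which of the following holds:
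$$z\le\omega_{jl}-\eta,\qquad\omega_{jl}-\eta<z\le\omega_{jl}+\eta,\qquad z>\omega_{jl}+\eta .$$

We claim that the document side now knows every $k_j$ and every $\bar w_j:=\min\{w_{c_j}(y),\eta\}$. We also claim that $y$ and the branch determine $c_j$ whenever $\bar w_j<\eta$. There are two cases, and the document side knows which one applies.

- Suppose the middle alternative holds for some $(j,l)$. Then $z$ is the only element of $\theta(\mathcal C)$ in that interval of length $2\eta$. So $y$ and the branch determine $c_0$, and hence every $c_j$, $k_j$ and $\bar w_j$.
- Suppose it holds for no $(j,l)$. Then each difference $\{y_l\}-\theta(c_j)$ has a known sign and absolute value at least $\eta$. The $l$-th coordinate of $k_j$ is $\lfloor y_l\rfloor$ if this sign is positive, and $\lfloor y_l\rfloor-1$ otherwise. Since $\theta(c_j)\in(\eta,1-\eta)$, the absolute value is also at most $1-\eta$. Hence $\bar w_j=\eta$ for every $j$.

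This proves both claims.

*Stage 3: the active term.* Since $H<\eta$,
$$M_j=\min\big\{h(c_j)+h'(k_j),\ \rho(k_j)-t_j(x),\ \bar w_j\big\}.$$
Each of these $3J$ terms is a quantity known to the query side plus a quantity known to the document side. Any two of them can therefore be compared by one test. We use two tests for each minimum and $J-1$ tests for the maximum. This splits each branch into at most $2^{3J-1}$ leaves, for a total of at most $\Lambda$.

Each leaf specifies an index $j$ and one of its three terms that equals $u$. The output depends on which term it is.

1. If $u=h(c_j)+h'(k_j)$, output $(u,0)$. Here $|v|=|s(x,y)-s(c_j,k_j)|\le\epsilon$ by (1).
2. If $u=\rho(k_j)-t_j(x)$, then by Lemma A.2 and the choice of $\eta$, the cell $k_j$ is the only $k\in\mathcal K$ with $0\le\rho(k)-t_j(x)<\eta$. So the query side knows $k_j$ and $u$. Output $\big(u,\ s(x,k_j)-g(u)\big)$, which is a function of $x$.
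3. If $u=\bar w_j$, then $\bar w_j<\eta$. So the document side knows $u$ and $c_j$. Output $\big(u,\ s(c_j,y)-g(u)\big)$, which is a function of $y$.

In the last two cases, the second coordinate is again within $\epsilon$ of $v$ by (1). ∎

### A.3 From comparison trees to dot products

The next lemma uses weights of rapidly increasing size. This device is familiar from sign-rank bounds for oracle protocols (Hatami et al., 2022; Göös et al., 2025).

**Lemma A.4.** *Fix a comparison tree, finite sets $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$, and $\gamma\in(0,1)$. There are vectors $A_0(x)$ and $B_0(y)$ with positive entries indexed by the leaves such that, if $(x,y)\in\mathcal X_0\times\mathcal Y_0$ reaches the leaf $\tau$, then*
$$A_0(x)_\tau\,B_0(y)_\tau>(1-\gamma)\,\langle A_0(x),B_0(y)\rangle .$$

*Proof.* We use induction on the tree. For a single leaf, take $A_0=B_0=1$.

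Otherwise, let the root test $\alpha(x)+\beta(y)>0$. Since the sets are finite, subtracting a small positive constant from $\alpha$ makes $\alpha+\beta$ nonzero on $\mathcal X_0\times\mathcal Y_0$ without changing any outcome. Apply the induction hypothesis to both subtrees, on all of $\mathcal X_0\times\mathcal Y_0$, and concatenate the vectors. In the subtree for the positive outcome, multiply the entries of $A_0(x)$ by $e^{\lambda\alpha(x)}$ and those of $B_0(y)$ by $e^{\lambda\beta(y)}$.

As $\lambda\to\infty$, the fraction of $\langle A_0(x),B_0(y)\rangle$ contributed by the subtree that $(x,y)$ enters tends to $1$. There are finitely many pairs, so all the strict inequalities hold for large $\lambda$. ∎

*Proof of Theorem A.1.* Choose $\delta>0$ such that $|g(z)-g(z')|\le\epsilon$ whenever $|z-z'|\le2\delta$.

The functions $u$ and $v$ are uniformly continuous. So there are finite grids $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$, with continuous nonnegative partitions of unity $(\mu_\xi)_{\xi\in\mathcal X_0}$ and $(\nu_\zeta)_{\zeta\in\mathcal Y_0}$, such that
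$$\mu_\xi(x)\nu_\zeta(y)>0\ \Longrightarrow\ |u(\xi,\zeta)-u(x,y)|\le\delta\ \text{ and }\ |v(\xi,\zeta)-v(x,y)|\le\epsilon.\tag{3}$$

Apply Lemma A.4 to these grids and the tree of Lemma A.3. For $i=1,2$, define on the grids
$$A_i(\xi)_\tau:=A_0(\xi)_\tau\,\alpha_\tau(\xi)_i,\qquad B_i(\zeta)_\tau:=B_0(\zeta)_\tau\,\beta_\tau(\zeta)_i .$$
Then $(F_1/F_0,F_2/F_0)$ is a weighted average of the leaf outputs, and the leaf actually reached has weight more than $1-\gamma$. On the grids, the leaf outputs take finitely many values, which do not depend on $\gamma$. Hence, for small enough $\gamma$,
$$|F_1/F_0-u|\le\delta\quad\text{and}\quad|F_2/F_0-v|\le2\epsilon\qquad\text{on }\mathcal X_0\times\mathcal Y_0.\tag{4}$$

Now interpolate. For $i=0,1,2$, put
$$\tilde A_i(x):=\sum_\xi\mu_\xi(x)A_i(\xi),\qquad\tilde B_i(y):=\sum_\zeta\nu_\zeta(y)B_i(\zeta),$$
padded with zeros to length $\Lambda$. These maps are continuous. By bilinearity, the corresponding functions $\tilde F_i$ satisfy
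$$\tilde F_i(x,y)=\sum_{\xi,\zeta}\mu_\xi(x)\nu_\zeta(y)F_i(\xi,\zeta).$$
Thus $\tilde F_0>0$. Moreover, $(\tilde F_i/\tilde F_0)(x,y)$ is a convex combination of the values $(F_i/F_0)(\xi,\zeta)$, with weights proportional to $\mu_\xi(x)\nu_\zeta(y)F_0(\xi,\zeta)$. By (3) and (4),
$$|\tilde F_1/\tilde F_0-u|\le2\delta\quad\text{and}\quad|\tilde F_2/\tilde F_0-v|\le3\epsilon\qquad\text{on }\mathcal X\times\mathcal Y .$$
Since $s=g(u)+v$, the maps $\tilde A_i,\tilde B_i$ give total error at most $4\epsilon$. ∎

### A.4 Realization by Transformers and LITE scorers

We use the fact that two-layer ReLU networks are uniformly dense in the continuous functions on any compact subset of a Euclidean space (Leshno et al., 1993).

**Lemma A.5.** *Every continuous map $\mathbf Q$ from a compact subset of $\mathbb R^{P\times L}$ to $\mathbb R^{p\times a}$ is a uniform limit of two-layer Transformer encoders of width $P+L+PL+pa$.*

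*Proof.* Let $R>0$ bound the absolute values of the entries of the input $\mathbf X$. Divide the hidden coordinates into four blocks of sizes $P$, $L$, $PL$ and $pa$. Choose the embedding and the positional encoding so that column $j$ is $(\mathbf X_{:,j}+R\mathbf 1,\ e_j,\ 0,\ 0)$.

In the first layer, set the value matrices to zero. Let the feedforward network write
$$\mathrm{ReLU}\big(X_{ij}+R+2R((e_j)_{j'}-1)\big)$$
into entry $(i,j')$ of the third block of column $j$. This number is $X_{ij}+R$ if $j'=j$, and $0$ otherwise.

In the second layer, use one head with $\mathbf W_{\rm q}=\mathbf W_{\rm k}=0$, and let $\mathbf W_{\rm o}\mathbf W_{\rm v}$ be $L$ times the projection onto the third block. Attention then adds the sum of all third blocks to every column. Entry $(i,j')$ of the third block of the first column becomes $(1+\mathbb 1[j'=1])(X_{ij'}+R)$.

This block is an invertible affine function of $\mathbf X$. The second feedforward network can therefore write an arbitrarily good uniform approximation of $\mathbf Q(\mathbf X)$ into the fourth block of that column. The pooling selects this block. ∎

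*Proof of Theorem 3.1.* By Tietze's theorem, extend $s$ to a product of cubes containing $\Omega$. Apply Theorem A.1 with $\epsilon/8$ in place of $\epsilon$. In $\mathbb R^{3\Lambda}$, define the tokens
$$\mathbf q_0=(A_0,0,0),\qquad\mathbf q_1=(A_1,A_0,0),\qquad\mathbf q_2=(A_2,0,A_0),$$
$$\mathbf d=(B_0,B_1,B_2),\qquad\mathbf d'=(0,B_0,B_0).$$
They satisfy
$$[\mathbf q_0\ \mathbf q_1\ \mathbf q_2]^\top\mathbf d=\begin{bmatrix}F_0\\F_1\\F_2\end{bmatrix},\qquad[\mathbf q_1\ \mathbf q_2]^\top[\mathbf d'\ \mathbf d]=\begin{bmatrix}F_0&F_1\\F_0&F_2\end{bmatrix}.$$
Exchanging the roles of the $A_i$ and the $B_i$ gives the $1\times3$ matrix $(F_0,F_1,F_2)$.

Every size $a\times b$ with $ab\ge3$ contains one of these three sizes. We set any extra tokens and coordinates to zero, and let the scorer ignore the extra rows and columns.

In each case, $g(F_1/F_0)+F_2/F_0$ is a continuous function on the compact set of similarity matrices that occur. It can therefore be approximated uniformly from $\mathcal F_{\rm f}$.

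For $\mathcal F_{\rm s}$, note that the identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ is a two-layer network.

- In the $3\times1$ case, take $f_1$ to be the identity and $f_2$ to be the flattened scorer.
- In the $1\times3$ case, take $f_1$ to be the flattened scorer and $f_2$ to be the identity.
- In the $2\times2$ case, first choose $f_2$ close to $(z_1,z_2)\mapsto g(z_1)+z_2$ on the range of $(F_1/F_0,F_2/F_0)$. Since $f_2$ is Lipschitz, it then suffices to choose $f_1$ close enough to $(z_1,z_2)\mapsto z_2/z_1$ on the compact set of rows that occur.

We obtain $f\in\mathcal F$ with total error at most $3\epsilon/4$. Because $f$ is Lipschitz and the tokens are bounded, Lemma A.5 lets us replace both encoders by Transformers at a further cost of at most $\epsilon/4$. ∎

## B Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* Extend and rescale $s$ as in Appendix A, and keep the notation of Section A.1. By (2), the functions
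$$\chi_j:=\frac{(n/2+1/4-t_j)^+}{\sum_{i=0}^n(n/2+1/4-t_i)^+}\qquad(0\le j\le n)$$
form a continuous partition of unity on $\mathcal X$.

The function $\theta\circ c_j$ is continuous on the closed set $\{x\in\mathcal X:t_j(x)\le n/2+1/4\}$. Extend it from this set to a continuous function $z_j:\mathcal X\to[0,1]$. By linear interpolation in the first variable, choose a continuous $\hat s$ on $[0,1]\times\mathcal Y$ with $\hat s(\theta(c),y)=s(c,y)$ for all $c\in\mathcal C$. Then (1) gives
$$\Big|s(x,y)-\sum_{j=0}^n\chi_j(x)\,\hat s(z_j(x),y)\Big|\le\epsilon .$$

Define $\tilde s(\chi,z,y):=\sum_{i=1}^r\chi_i\,\hat s(z_i,y)$ on $[0,1]^{2r}\times\mathcal Y$. Split $\{0,\dots,n\}$ into $\lceil J/r\rceil$ groups $G$ of size at most $r$. Let $\phi_G(x)\in[0,1]^{2r}$ list the values $\chi_j(x)$ and $z_j(x)$ for $j\in G$, with each list padded by zeros. The sum above then equals $\sum_G\tilde s(\phi_G(x),y)$.

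Apply Theorem A.1 once to $\tilde s$, with $2r$ in place of $n$ and $\epsilon/J$ in place of $\epsilon$. Use the single document token $\mathbf d(y)$, and the three query tokens $\mathbf q_i(\phi_G(x))$ for each $G$. A continuous function of the resulting column $\mathbf S$ is within $5\epsilon$ of $s$. Realize the scorer and the encoders as in the $3\times1$ case of Section A.4. Since $\epsilon$ is arbitrary, the corollary follows. ∎

*Proof of Proposition 3.3.* Extend $s$ to a product of cubes $\mathcal X\times\mathcal Y$. Partition the two cubes into finitely many subcubes $U_i$ and $V_j$ such that $s$ varies by at most $\delta$ on each $U_i\times V_j$. Let $\alpha=2^i$ on $U_i$ and $\beta=3^j$ on $V_j$.

The products $2^i3^j$ are distinct. So some bounded continuous function $f$ with finitely many linear pieces satisfies $|f(\alpha(x)\beta(y))-s(x,y)|\le\delta$ everywhere. This $f$ belongs to both scorer classes.

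Yun et al. (2020, Theorem 3) show that Transformers of width $P$ with positional encodings approximate, in $L^2$, every continuous map from a compact domain in $\mathbb R^{P\times L}$ to $\mathbb R^{P\times L}$. Continuous functions are dense in $L^2$. Hence there are sequences of such Transformers whose first output entries converge to $\alpha$ and to $\beta$ in $L^2$, and almost everywhere along a subsequence. By dominated convergence, the integrated squared error tends to a limit of at most $\delta^2\operatorname{vol}(\mathcal X\times\mathcal Y)$. Choose $\delta$ so that this is less than $\epsilon$. ∎

## C Proof of Theorem 3.4

**The case $pb<m$.** Choose continuous functions $\varphi_1,\dots,\varphi_m:[0,1]\to[0,1]$ with disjoint supports, each attaining the value $1$. Put
$$s(x,y):=\sum_{l=1}^m\varphi_l(x_1)(2y_l-1).$$
The document encoder maps the boundary of $[0,1]^m$ continuously into a space of dimension at most $m-1$. By the Borsuk–Ulam theorem, $\mathbf D(y)=\mathbf D(\mathbf 1-y)$ for some boundary point $y$.

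Choose $l$ with $y_l\in\{0,1\}$, and $x$ with $\varphi_l(x_1)=1$. The pairs $(x,y)$ and $(x,\mathbf 1-y)$ receive the same prediction, while their true scores are $1$ and $-1$ in some order. So one of the two errors is at least $1$. The case $pa<n$ is symmetric.

**The case $a=b=1$.** Related non-density results are classical for functions of the form $f(\alpha(x)+\beta(y))$ (Buck, 1982). We use connectedness to reduce the scorer to a threshold. We then apply Radon's theorem, as Killingback et al. (2025) do for plain dot products.

Work in the unit square of the coordinates $(x_1,y_1)$, with all other coordinates zero. Choose distinct numbers $\xi_1,\dots,\xi_{2^{p+2}}$ and distinct numbers $\zeta_1,\dots,\zeta_{p+2}$ in $(0,1)$. Give each point $(\xi_i,\zeta_j)$ a sign so that, as $i$ varies, every sign vector of length $p+2$ occurs.

For small $\delta>0$, the lines through these points in direction $(\delta,1)$ are distinct, and each crosses the square from its bottom edge to its top edge. Let $K_+$ consist of the top edge and the segments of these lines joining the positive points to it. Let $K_-$ consist of the bottom edge and the segments joining the negative points to it. These two sets are disjoint, compact and connected. Choose a continuous $s:\Omega\to[-1,1]$ that equals $1$ on $K_+$ and $-1$ on $K_-$.

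Suppose $F=\mathbf Q^\top\mathbf D$ and $f$ achieve error less than $1$. Then $f>0$ on $F(K_+)$ and $f<0$ on $F(K_-)$. These images are therefore disjoint compact intervals, and a threshold separates them.

It follows that every partition of the $p+2$ points $\mathbf D(\zeta_j)\in\mathbb R^p$ into two nonempty parts is strictly separated by one of the linear functionals $\mathbf Q(\xi_i)$. But Radon's theorem gives a partition whose two convex hulls meet. This is a contradiction. ∎

## D Proof of Theorem 3.5

We count sign patterns, following Alon, Frankl and Rödl (1985). We use this form of Warren's theorem: if $K\ge V$, then $K$ real polynomials of degree at most $2$ in $V$ variables realize at most $(16eK/V)^V$ sign vectors in $\{-1,0,1\}^K$ (Warren, 1968; Alon, 1995).

The embeddings of $N$ queries and $N$ documents have $V=Np(a+b)$ entries. The sign of one ColBERT score is determined by the signs of the differences $S_{ij}-S_{ij'}$ and of the sums $\sum_iS_{i,\pi(i)}$, where $\pi$ ranges over the maps $\{1,\dots,a\}\to\{1,\dots,b\}$. Over all pairs, these are $K=N^2(ab^2+b^a)$ polynomials of degree at most $2$. So the $N\times N$ matrix of scores has only $e^{O(N\log N)}$ possible sign patterns, where the constant depends on the shape.

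By Hoeffding's inequality, a uniformly random matrix in $\{\pm1\}^{N\times N}$ differs from a fixed pattern in fewer than $N^2/4$ entries with probability at most $e^{-N^2/8}$. For large $N$, some matrix $\mathbf G\in\{\pm1\}^{N\times N}$ therefore differs from every possible pattern in at least $N^2/4$ entries. Each such entry contributes squared error at least $1$. Thus every ColBERT score matrix has mean squared distance at least $1/4$ from $\mathbf G$.

We pass to the cube by averaging, as Ji et al. do for dual-encoders. Cut each of $[0,1]^n$ and $[0,1]^m$ into $N$ slabs of equal volume. Let $s_0=G_{ij}$ on the product of the $i$-th query slab and the $j$-th document slab. Draw one point independently and uniformly from each slab, apply the bound above, and take expectations. This gives
$$\int_\Omega\Big(\sum_i\max_jS_{ij}-s_0\Big)^2\ge\frac14$$
for all measurable encoders.

Finally, choose a continuous $s:\Omega\to[-1,1]$ with $\|s-s_0\|_{L^2}\le\frac12-\frac1{\sqrt5}$. The triangle inequality gives the theorem. ∎
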